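# Joint Structure Estimation for Markov Networks under Unknown Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sparse binary Markov network when observations enter the sample through an unknown rule that depends on unknown weighted sums of the variables. The rule may be any function of these scores, and it may retain an exponentially small fraction of the population. We show that such selection acts locally as a low-rank perturbation of the main effects, and we propose a polynomial-time joint pseudo-likelihood method that removes it. Provided the selection does not freeze large sets of variables, the method attains the minimax rate for unselected data, for any fixed number of scores with arbitrary integer weights of polynomial size. Under a regularity condition on the weights, the entire graph on $p$ nodes is recovered from $O(\log p)$ observations. Neither result assumes weak dependence.

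KEY WORDS: Berkson's bias, Equivalence of ensembles, Graphical model, Ising model, Pseudo-likelihood, Truncated data.

## 1 Introduction

A Markov network describes the dependence among $p$ variables by a graph in which a missing edge means conditional independence. For binary variables (the Ising model), Ravikumar et al. (2010) estimated the graph by separate $\ell_1$-penalized logistic regressions, and Guo et al. (2010) by a single penalized pseudo-likelihood with a symmetry constraint. Both analyses assume incoherence, and the second requires of order $q^3\log p$ observations for a graph with $q$ edges. It is now known that, for bounded degrees, $O(\log p)$ observations and polynomial time suffice without incoherence (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019).

These guarantees concern random samples from the network, and data are often not of this kind. In their analysis of the US Senate, Guo et al. (2010) keep only the roll calls whose proportion of "yes" votes lies in $[0.3,0.7]$. Symptom networks are fitted to patients who were admitted because a severity score was high. Such selection can make every pair of variables conditionally dependent, a form of Berkson's bias (de Ron et al., 2021). The analyst may know neither the rule nor the scores it uses.

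Most existing corrections need access to the rule. This is so for truncated Gaussian and product distributions (Daskalakis et al., 2018; Fotakis et al., 2020; Chauhan and Panageas, 2026). For Ising models, Boot et al. (2025) treat a known cutoff on the sum of the variables, and Chauhan and Panageas (2025) estimate a single temperature parameter under known constraints. The methods of Kontonis et al. (2019) and Lee et al. (2024) allow an unknown truncation set, but they learn that set. They require a lower bound on the probability of selection and a sample size at least polynomial in $p$.

We show that a Markov network can be estimated without learning the rule, and with no lower bound on the probability of selection. Suppose the rule is an arbitrary function of unknown additive scores with at most $e^b$ possible values. Our first theorem bounds the squared error per node by a multiple of $(\log p+b/\log p)/n$, with no further condition on the weights. For $b=O(\log^2p)$ this is the optimal rate for unselected data. Our second theorem gives exact recovery of the graph, at the optimal sample size, when the weights are regular. Examples show that some such regularity is necessary. To our knowledge, these are the first guarantees of this kind for unknown scores and exponentially rare selection.

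The main step is to prove that selection can be replaced by a low-rank matrix of observation-specific main effects. This is a finite-sample form of the equivalence of ensembles (Georgii, 1979; Diaconis and Freedman, 1988), valid on arbitrary graphs of bounded degree and for arbitrary weights. Its proof combines the maximum entropy method of Barvinok and Hartigan (2010) with a counting argument in the spirit of inverse Littlewood–Offord theory (Halász, 1977; Nguyen and Vu, 2011).

The estimator borrows from work on latent variables: sparse plus low-rank fitting (Chandrasekaran et al., 2012; Chen et al., 2018), observation-specific main effects (Shah et al., 2022), and adjustment for estimated factors (Fan et al., 2020). It also uses shrinking constraint sets, as in Agarwal et al. (2012). The symmetry constraint of Guo et al. (2010) is what separates the network from the selection effect.

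Section 2 describes the model and the method, and Section 3 states the theorems. Section 4 gives examples, and Section 5 covers latent traits. The proofs are in the Appendices.

## 2 Methodology

### 2.1 Problem Setup

The population follows the Ising model on $\{0,1\}^p$,

$$f(x)\propto\exp\Big(\sum_j\theta_jx_j+\sum_{j<k}\theta^0_{j,k}x_jx_k\Big).\tag{1}$$

Let $\Theta^0=(\theta^0_{j,k})$ be the symmetric interaction matrix, with zero diagonal. Let $A$ be an $r\times p$ integer matrix with entries at most $N\ge1$ in absolute value, and let $\varphi:\mathbb Z^r\to[0,\infty)$ be any function. We observe independent draws from

$$P(x)\propto f(x)\,\varphi(Ax).\tag{2}$$

Thus $Ax$ is a vector of $r$ scores, and $\varphi$ is proportional to the probability of being selected. Weights with finitely many decimals are covered by rescaling. Both $A$ and $\varphi$ are unknown. We measure the size of the scores by

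$$b=r\log(2pN+1).$$

The main effects are not identifiable, since $\varphi$ may be an exponential function. Our target is $\Theta^0$.

Let $\mathbf X=(x_{i,j})$ be the $n\times p$ data matrix. For a matrix $M$, we write $M_j$ for its $j$-th column and $\|M\|_F,\|M\|_{op},\|M\|_*$ for its Frobenius, operator and nuclear norms. Put $\sigma(s)=e^s/(1+e^s)$ and $\epsilon=\sqrt{(\log p)/n}$. The negative log pseudo-likelihood of an $n\times p$ matrix of linear predictors is

$$L(\eta)=\sum_{i,j}\{\log(1+e^{\eta_{i,j}})-x_{i,j}\eta_{i,j}\}.$$

### 2.2 Joint Estimation

The method uses bounds $d$ and $W$ on the degrees and the total weight at a node, a rank parameter $\rho\ge1$, and tuning constants $K,\lambda_1,\lambda_2$. Put $\epsilon_1=\sqrt{(\log p+\rho)/n}$, $R_t=2^{-t}W$ and $\Theta^{(0)}=0$. For $t=0,1,\dots$, as long as $R_t\ge\lambda_2\epsilon_1$, solve

$$\begin{aligned}\min_{\Theta,H}\quad&L(H+\mathbf X\Theta)+\lambda_1\sqrt p\,\|H\|_*\\ \text{subject to}\quad&\Theta=\Theta^{\mathsf T},\quad\operatorname{diag}\Theta=0,\quad\max_j\|\Theta_j\|_1\le W,\\&\sum_j\|\Theta_j-\Theta_j^{(t)}\|_1^2\le pR_t^2,\quad\max_{i,j}|H_{i,j}|\le K.\end{aligned}\tag{3}$$

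Obtain $\Theta^{(t+1)}$ by keeping the $d$ entries of largest absolute value in each column of the solution. The last iterate is the estimate $\widehat\Theta$. If a program is infeasible, we stop.

The matrix $H$ gives each observation its own main effects. Without the symmetry constraint, every variable could be regressed on one and the same variable, producing a rank-one term indistinguishable from $H$. Symmetry rules this out, because it forces $\|\Theta\|_{op}\le W$.

### 2.3 Neighborhood Refinement

To control every edge, we use a second independent sample of size $n$, again denoted by $\mathbf X$. First compute

$$\widehat H=\arg\min_{\max|H_{i,j}|\le K}\ L(H+\mathbf X\widehat\Theta)+\lambda_1\sqrt p\,\|H\|_*+\epsilon^2\|H\|_F^2.\tag{4}$$

With $\kappa$ as in condition (C) below, let

$$\mathcal H=\{a\mathbf 1+\widehat Hw:\ |a|\le(1+\kappa)W,\ \|w\|_2\le\kappa/\sqrt p\}.$$

For each $j$, solve

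$$\min_{h,\vartheta}\ \sum_i\{\log(1+e^{\eta_i})-x_{i,j}\eta_i\}+\lambda_3n\epsilon\|\vartheta\|_1,\qquad\eta=h+\mathbf X\vartheta,\tag{5}$$

over $h\in\mathcal H$ and $\vartheta\in\mathbb R^p$ with $\vartheta_j=0$ and $\|\vartheta\|_1\le W$. The minimizing $\vartheta$ is the $j$-th column of the refined estimate $\widetilde\Theta$.

The method consists of $O(p+\log n)$ convex programs of polynomial size. The proofs are unaffected if each is solved to additive accuracy one, so the running time is polynomial.

## 3 Theoretical Properties

The first theorem uses two conditions.

**(A) Sparsity:** Every node has degree at most $d$, and $|\theta_j|+\sum_k|\theta^0_{j,k}|\le W$ for all $j$.

**(B) Nondegeneracy:** There is $\gamma>0$ such that $P(X_S=z)\le e^{-\gamma|S|}$ for every set $S$ of at least $p^{1/5}$ nodes and every $z\in\{0,1\}^S$.

The constant $W$ is arbitrary, so long-range dependence is allowed. A condition such as (B) is needed because a rule that accepts only unanimous votes leaves no information.

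**Theorem 1** *(Parameter estimation). Assume (A) and (B), and take $\rho=b/\log p$. There are tuning constants and a constant $C$, depending only on $d,W,\gamma$, such that if $C\log p\le n\le p^{1/100}$ and $b\le p^{1/100}$, then with probability at least $1-p^{-1/20}$,*

$$\|\widehat\Theta-\Theta^0\|_F^2\le C\,\frac pn\Big(\log p+\frac b{\log p}\Big).\tag{6}$$

If all nonzero interactions are at least $\alpha$ in absolute value, the number of pairs misclassified by thresholding at $\alpha/2$ is at most $4/\alpha^2$ times the bound (6).

For exact recovery, let $\mathcal V\subset\mathbb R^p$ be the row space of $A$. For $\omega\in\mathbb R^r$, let $\psi_\omega\in[-1/2,1/2)^p$ be the vector $A^{\mathsf T}\omega$ reduced modulo one. We replace (B) by a condition on the scores, and add a condition on the weights.

**(B′) Interior scores:** There is $\gamma>0$ such that $P(AX\in A[\gamma,1-\gamma]^p)\ge1-1/p$.

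**(C) Regular weights:** There is $\kappa\ge1$ such that

1. $\|v\|_\infty\le\kappa\|v\|_1/p$ for all $v\in\mathcal V$;
2. for all $\omega\in\mathbb R^r$, either $\psi_\omega\in\mathcal V$ or $\|\psi_\omega\|_2^2\ge p/\kappa$.

The first part of (C) prevents a linear combination of the scores from singling out a few variables. The second prevents their residues from doing so.

**Theorem 2** *(Structure estimation). Assume (A), (B′) and (C), and take $\rho=1$. There are tuning constants and a constant $C$, depending only on $d,W,\gamma,\kappa$, such that if $C\log p\le n\le p^{1/100}$ and $b\le p^{1/100}$, then with probability at least $1-p^{-1/20}$,*

$$\max_{j,k}|\widetilde\theta_{j,k}-\theta^0_{j,k}|\le C\sqrt{\frac{\log p}n}.\tag{7}$$

*In particular, if all nonzero interactions are at least $\alpha$ in absolute value and $n>4C^2\alpha^{-2}\log p$, thresholding $\widetilde\Theta$ at $\alpha/2$ recovers the graph exactly.*

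The sample size in Theorem 2 is optimal, and so is (6) when $b=O(\log^2p)$. This follows from the usual Fano argument without selection (compare Santhanam and Wainwright, 2012). Greedy packing gives $e^{cp\log p}$ maximum matchings, any two of which differ in at least $p/8$ edges. With weight $\alpha$ on its edges, each defines a model at Kullback–Leibler divergence $O(p\alpha^2)$ from the uniform distribution. The matching therefore cannot be identified when $\alpha^2$ is a small multiple of $(\log p)/n$.

The upper bound on $n$ can always be met by discarding observations. It limits the guaranteed accuracy to a small negative power of $p$, and we have not optimized the exponent. We do not know whether the term $b/\log p$ is sharp when it dominates.

## 4 Examples

**Example 1: Tallies.** Suppose the variables are divided into $r$ unknown blocs, each of size at least $p/\kappa$. The scores are the numbers of ones in the blocs. Let $\varphi$ be any rule that accepts only outcomes whose proportions all lie in $[0.3,0.7]$. The rule of Guo et al. (2010) is a case with $r=1$.

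Conditions (B′) and (C) are immediate. For (B), condition on the tallies and reveal $\lfloor|S|/(10\kappa)\rfloor$ variables of $S$ one at a time. At each step, at least a fifth of the current variable's bloc is unrevealed and has the opposite value. Exchanging the current variable with one of these changes (2) by a factor of at most $e^{2W}$. Double counting shows that both of its values have conditional odds at least $e^{-2W}/5$, which gives (B).

**Example 2: Unknown weights.** Fix $r$, and draw the entries of $A$ independently and uniformly from $\{-N,\dots,N\}$, with $b\le p^{1/100}$. Then (C) holds with probability tending to one, for a $\kappa$ depending only on $r$. Its first part follows from the law of large numbers. If $\omega$ is at sup-distance less than $1/(2rN)$ from $\mathbb Z^r$, then $\psi_\omega\in\mathcal V$. Otherwise $E\psi_{\omega,j}^2$ is bounded below, and Hoeffding's inequality on a net of size $e^{O(b)}$ gives the second part.

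By the separation theorem, $Ax\in A[\gamma,1-\gamma]^p$ exactly when

$$\sum_j|v_j|\,\mathrm I\{x_j\ne\mathrm I(v_j>0)\}\ge\gamma\|v\|_1\quad\text{for all }v\in\mathcal V.$$

Under (1), each indicator is one with conditional probability at least $\sigma(-W)$. For $\gamma=\sigma(-W)/4$, Azuma's inequality on a finite net shows that the display fails with probability at most $e^{-cp}$. Theorem 2 thus covers every rule that retains a fraction at least $e^{-cp/2}$ of the population, including sharp thresholds. It also covers every rule, however selective, that accepts only interior scores.

**Example 3: Hidden scores.** A single score with weight $(p+1)^{k-1}$ on the $k$-th of $m$ blocs determines all $m$ tallies. The relevant dimension is therefore of order $b/\log p$, although $r=1$. Theorem 1 accounts for all such arithmetic structure.

**Example 4: Unidentifiable edges.** The score $x_1+x_2$ determines $x_1x_2$, so $\varphi$ can create or cancel the edge $(1,2)$. Only the first part of (C) fails here. The parity of the score $x_1+x_2+2\sum_{j\ge3}x_j$ equals $x_1+x_2-2x_1x_2$, with the same consequence. Now only the second part fails. Neither part can be dropped from Theorem 2.

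## 5 Extension to Networks with Latent Traits

Roll calls are commonly explained by latent dimensions (Clinton et al., 2004). Suppose each observation has an unobserved trait $U\in\mathbb R^r$, with unknown distribution, that changes the main effects in (1) to $\theta_j+\langle U,A_j\rangle$. Let $Z(U)$ be the resulting partition function. After selection, the observed law is still of the form (2), with $\varphi(s)$ replaced by $\varphi(s)E\{e^{\langle U,s\rangle}/Z(U)\}$.

Both theorems therefore apply to simultaneous confounding and selection. For instance, suppose $|\langle U,A_j\rangle|\le W$ for all $j$, and only roll calls with a "yes" proportion in $[0.3,0.7]$ are kept. Append a row of ones to $A$. The argument of Example 1, conditionally on $U$, verifies (B), so Theorem 1 holds for arbitrary integer loadings within its bound on $b$.

## Appendix I: Main Propositions and Proofs of Theorems

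The argument has a probabilistic part (Propositions 1 and 3) and an estimation part (Propositions 2 and 4). We state these here and prove them in Appendix II.

Throughout, $c$ and $C$ are positive constants that depend only on the constants in the conditions. The tuning constants are chosen in the order $K,\lambda_1,\lambda_2,\lambda_3$. The hypotheses allow us to assume that $p$ is large and $\epsilon$ is small. Write

$$\beta_j(x)=\theta_j+\sum_k\theta^0_{j,k}x_k,$$

so that $|\beta_j(x)|\le W$.

We say that the sample has a *decomposition of order $\rho$* if there are $n\times p$ matrices $H^0$ and $\Xi$, with entries in $[-K,K]$ and $[-1,1]$ respectively, and a set $\mathcal E$ of at most $p/n$ nodes, such that:

**(D1)** $\operatorname{rank}H^0\le C\rho$, and the absolute values of the entries of $\mathbf X-\sigma(H^0+\mathbf X\Theta^0)-\Xi$ sum to at most $p$;

**(D2)** $\|\Xi\|_{op}\le C\sqrt p$;

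**(D3)** for distinct $j,k\notin\mathcal E$, $\ |\langle\Xi_j,\mathbf X_k\rangle|\le Cn\epsilon$ and $\langle\Xi_j,\mathbf X_j\rangle\ge cn$.

**Proposition 1** *(Arbitrary weights) Under the conditions of Theorem 1, with probability at least $1-Cp^{-2/25}$ the sample has a decomposition of order $b/\log p$.*

**Proposition 2** *(Joint estimator) If the sample has a decomposition of order $\rho$, and $\lambda_1,\lambda_2$ are sufficiently large constants, then $\sum_j\|\widehat\Theta_j-\Theta_j^0\|_1^2\le\lambda_2^2\,p\,\epsilon_1^2$.*

For Theorem 2, call $x$ *interior* if $Ax\in A[\gamma,1-\gamma]^p$. Setting $\varphi$ to zero at all other scores changes the law of the $2n$ observations by at most $2n/p$ in total variation. We therefore assume that $P$ is supported on interior points. For such $x$ define

$$v(x)=\arg\min_{v\in\mathcal V}\sum_j\{\log(1+e^{\beta_j(x)+v_j})-x_jv_j\},\qquad\xi_j(x)=x_j-\sigma(\beta_j(x)+v_j(x)).\tag{8}$$

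Under (2), a variable may be determined by all the others, so we condition on slightly less. Put $m=\lceil p^{2/5}\rceil$. Let $B_j$ consist of $j$ and $m$ nodes drawn uniformly with replacement, independently of $X$. Let $\mathcal F_j$ be generated by $B_j$, the variables outside $B_j$, and $AX$.

**Proposition 3** *(Regular weights) Under the conditions of Theorem 2:*

*(i) $\|v(x)\|_\infty\le C$ and $\|v(x)-v(x')\|_\infty\le C\|x-x'\|_1/p$ for interior $x,x'$.*

*(ii) $E\,|E(X_j\mid\mathcal F_j)-\sigma(\beta_j(X)+v_j(X))|\le p^{-1/6}$ for every $j$.*

*(iii) With probability at least $1-Cp^{-1/6}$, the matrices $H^0_{i,j}=\theta_j+v_j(x_i)$ and $\Xi_{i,j}=\xi_j(x_i)$ form a decomposition of order one with $\mathcal E=\emptyset$.*

**Proposition 4** *(Estimated main effects) Under the conditions of Theorem 2, let $H^0,\Xi$ be the matrices of Proposition 3 for the second sample. With probability at least $1-Cp^{-1/6}$, $\ \|\widehat H-H^0\|_F\le C\epsilon\sqrt{np}$ and*

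$$|\langle\Xi_k,e\rangle|\le C\epsilon\sqrt n\,\|e\|_2+Cn\epsilon^2\quad\text{for all }k\text{ and all }e\in\mathcal H-\mathcal H.\tag{9}$$

**Proof of Theorem 1.** Combine Propositions 1 and 2. □

**Proof of Theorem 2.** Work on the events of Propositions 3(iii) and 4, and fix $j$. Let $w$ be the projection of the $j$-th unit vector onto $\mathcal V$. By (C), $\|w\|_2\le\kappa/\sqrt p$. Since $v_j=\langle v,w\rangle$ for $v\in\mathcal V$, we have $H^0_j=a\mathbf 1+H^0w$, where $a=\theta_j-\sum_k\theta_kw_k$ satisfies $|a|\le(1+\kappa)W$. Hence $h^\circ=a\mathbf 1+\widehat Hw$ belongs to $\mathcal H$, and $\|h^\circ-H^0_j\|_2\le C\epsilon\sqrt n$.

Let $(\widehat h,\widetilde\Theta_j)$ solve (5). Put $\Delta=\widetilde\Theta_j-\Theta^0_j$, $e=\widehat h-h^\circ$ and $V=e+\mathbf X\Delta$. All predictors are bounded, so the loss is strongly convex in them. Comparison with $(h^\circ,\Theta^0_j)$ gives

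$$c\|V\|_2^2+\lambda_3n\epsilon(\|\Delta\|_1-2d\|\Delta\|_\infty)\le\langle\Xi_j,V\rangle+C\epsilon\sqrt n\,\|V\|_2.$$

Use (D3), (9), $\Delta_j=0$ and $\|e\|_2\le\|V\|_2+\sqrt n\|\Delta\|_1$. They bound the right side by $C(n\epsilon\|\Delta\|_1+\epsilon\sqrt n\|V\|_2+n\epsilon^2)$. For large $\lambda_3$, it follows that

$$\|V\|_2^2\le Cn\epsilon(\|\Delta\|_\infty+\epsilon).$$

Choose $k$ with $|\Delta_k|=\|\Delta\|_\infty$. Since $\|\Delta\|_1\le2W$ and $\|e\|_2\le C\sqrt n$, (D3) and (9) also give

$$\sqrt n\,\|V\|_2\ge|\langle\Xi_k,V\rangle|\ge cn\|\Delta\|_\infty-Cn\epsilon.$$

The last two displays imply $\|\Delta\|_\infty\le C\epsilon$. □

## Appendix II: Proofs of Propositions

Let $Q=2pN+1$ and $\Omega=\{0,1/Q,\dots,(Q-1)/Q\}^r$. This is a group of order $e^b$ under addition modulo one. Given a set $J$ of nodes and $t\in(0,1/2)$, call $\omega\in\Omega$ *major* if

$$\sum_{j\in J}\psi_{\omega,j}^2\le b/t.$$

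In the next two lemmas, vectors are restricted to $J$, and $A_J$ consists of the corresponding columns of $A$.

**Lemma 1** *[Conditioning a product measure] Let $x\in\{0,1\}^J$, $\mu\in[t,1-t]^J$ and $\delta\le t/(250b)$. Suppose that $\|\psi_\omega\|_\infty\le\delta$ and $|\langle\psi_\omega,\mu-x\rangle|\le1/10$ for every major $\omega$. If the $Y_j$ are independent Bernoulli$(\mu_j)$ variables, then*

$$\Pr(A_JY=A_Jx)\ge e^{-b}/4,\qquad|\Pr(Y_j=1\mid A_JY=A_Jx)-\mu_j|\le13\delta+8e^{-3b}.$$

**Proof of Lemma 1:** Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\Phi(\omega)=E\,\mathrm e(\langle\psi_\omega,Y-x\rangle)$. The entries of $A_J(Y-x)$ are smaller than $Q$ in absolute value, so the first probability equals $e^{-b}\sum_\omega\Phi(\omega)$. For $|s|\le1/2$,

$$|E\,\mathrm e(sY_j)|^2=1-4\mu_j(1-\mu_j)\sin^2\pi s\le e^{-8ts^2}.$$

The frequencies that are not major therefore contribute at most $e^{-3b}$ to the sum.

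For $|s|\le\delta$, the number $E\,\mathrm e(s(Y_j-\mu_j))$ has real part at least $1/2$ and imaginary part at most $|2\pi s|^3/6$ in absolute value. For major $\omega$, this gives

$$|\arg\Phi(\omega)|\le\frac{2\pi}{10}+\frac{(2\pi)^3\delta b}{3t}<\frac\pi3.$$

Let $M=\sum_{\text{major}}|\Phi(\omega)|$, which is at least $\Phi(0)=1$. Then $\sum_\omega\Phi(\omega)\ge M/2-e^{-3b}\ge M/4$, proving the first claim.

Now insert the factor $Y_j-\mu_j$ in each expectation. A major term is multiplied by a number of modulus at most $\pi\delta$. The other terms total at most $2e^{-3b}$, by the bound on the factors other than the $j$-th. Dividing by $M/4$ proves the second claim. □

**Lemma 2** *[Structure of arbitrary weights] Fix $\gamma_1\in(0,1/2)$, and let $t=\gamma_1p^{-1/5}$, $\delta=p^{-1/4}$ and $b\le p^{1/100}$. Every set $I$ of nodes contains a set $J$, with $|I\setminus J|\le Cp^{3/4}$, on which every major $\omega$ satisfies $\|\psi_\omega\|_\infty\le\delta$. The span $\mathcal W\subset\mathbb R^J$ of these vectors $\psi_\omega$ has dimension at most $5b/\log p$.*

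**Proof of Lemma 2:** Start with $J=I$. While some $\omega$ is major for the current $J$ and has $|\psi_{\omega,j}|>\delta$ at some $j\in J$, delete $j$. Let $(\omega_1,j_1),\dots,(\omega_T,j_T)$ be the successive choices. The nodes deleted after step $u$ were present at step $u$, so

$$\sum_{u'>u}|\psi_{\omega_u,j_{u'}}|\le\sqrt{Tb/t}.$$

Put $s=\lceil2b\rceil$, and suppose $T>s^4b/(t\delta^2)$. For a uniformly random set of $s$ steps, the sum of $|\psi_{\omega_u,j_{u'}}|$ over its pairs $u<u'$ has expectation at most $s^2\sqrt{b/(tT)}<\delta$. Fix a set for which this sum is less than $\delta$.

Since $2^s>|\Omega|$, its frequencies satisfy a nontrivial relation in $\Omega$ with coefficients in $\{0,\pm1\}$. Let $u'$ be the last step in the relation. Evaluating the relation at node $j_{u'}$ gives $|\psi_{\omega_{u'},j_{u'}}|<\delta$, a contradiction. Hence $T\le s^4b/(t\delta^2)\le Cp^{3/4}$.

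Next, suppose $D\le s$ major frequencies have linearly independent vectors $\psi_\omega$. Consider their combinations with integer coefficients in $[0,p^{1/5})$. For two different combinations, the corresponding difference of the vectors is nonzero and has sup norm at most $sp^{1/5}\delta<1$. It is not an integer vector, so the two combinations differ in $\Omega$. Thus $p^{D/5}\le e^b$, that is, $D\le5b/\log p<s$. This also excludes independent families of size greater than $s$. □

**Lemma 3** *[From moments to samples] Let the rows of $\Xi$ be $\xi(x_i)$, for a fixed map $\xi$ into $[-1,1]^p$. Suppose the nodes can be divided into at most $d+1$ groups, within each of which $\sum_{j,k}(E\xi_j\xi_k)^2\le Cp^{9/5}$. Suppose also that $|E\xi_jX_k|\le\epsilon$ and $E\xi_jX_j\ge c$ for distinct $j,k$ outside a fixed set $\mathcal E$. Then (D2) and (D3) hold with probability at least $1-Cp^{-1/6}$.*

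**Proof of Lemma 3:** Hoeffding's inequality and a union bound give (D3). Restrict $\Xi$ to one group and consider the Gram matrix of its rows. The diagonal entries are at most $p$. By independence, each off-diagonal entry has second moment $\sum_{j,k}(E\xi_j\xi_k)^2$. By Markov's inequality, the off-diagonal part has Frobenius norm at most $p$, except with probability $Cn^2p^{-1/5}\le Cp^{-1/6}$. Summing over the groups gives $\|\Xi\|_{op}^2\le2(d+1)p$. □

**Proof of Proposition 1:** Let $\operatorname{ent}(u)=-u\log u-(1-u)\log(1-u)$. Choose $\gamma_1<1/2$ with $\operatorname{ent}(\gamma_1)\le\gamma/2$. Partition the graph into $d+1$ independent sets. Fix one of them, $I$, and take $J,\mathcal W,t,\delta$ from Lemma 2. On $\mathbb R^J$ define the seminorm

$$[y]=\max_{\omega\text{ major}}|\langle\psi_\omega,y\rangle|.$$

*Step 1: Typical configurations.* For $v\in\mathcal W$ and $\tau\ge0$, let $S(v,\tau)=\{j\in J:|v_j|>\tau\}$. Call $j$ *contrary* if $x_j\ne\mathrm I(v_j>0)$. Call $x$ *typical* if every $S(v,\tau)$ contains at least $\gamma_1(|S(v,\tau)|-p^{1/5})$ contrary nodes.

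These sets, with the signs of $v$ on them, are determined by the signs of at most $2p$ linear forms in $(v,\tau)$. There are at most $(4p+1)^{\dim\mathcal W+1}\le e^{Cb}$ possibilities. By (B), a set $S$ of size at least $p^{1/5}$ violates the requirement with probability at most $e^{\operatorname{ent}(\gamma_1)|S|-\gamma|S|}$. Hence $X$ is typical with probability at least $1-1/p$.

For typical $x$ there is $z\in[\gamma_1,1-\gamma_1]^J$ with $[z-x]\le1/100$. Indeed, let $v$ be a convex combination of the vectors $\pm\psi_\omega$ with $\omega$ major, so that $\|v\|_\infty\le\delta$. Integrating the defining inequality over $\tau\in[0,\delta]$ gives

$$\min_z\langle v,x-z\rangle=\gamma_1\|v\|_1-\sum_{j\text{ contrary}}|v_j|\le\delta p^{1/5}\le1/100.$$

The minimax theorem now yields $z$.

*Step 2: Conditioning.* The cube $\{0,1\}^J$ has radius at most $\delta p$ in the seminorm. A volume bound partitions it into at most $(1+400\delta p)^{\dim\mathcal W}\le e^{5b}$ cells of diameter at most $1/100$. Let $\mathcal F$ be generated by $X_{J^c}$, $AX$ and the cell containing $X_J$. Put $\bar\mu=E(X_J\mid\mathcal F)$.

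Since $J$ is independent, $\beta=(\beta_j(X))_{j\in J}$ depends only on $X_{J^c}$. Given $X_{J^c}$ and $AX$, the law of $X_J$ is proportional to $e^{\langle\beta,y\rangle}$ on the set of $y$ with the prescribed scores. In particular, it does not involve $\varphi$. Let $Z$ be the total weight of this set, and $Z_0$ the weight of its intersection with the observed cell.

Call an atom of $\mathcal F$ *good* if it contains a typical configuration and $Z_0\ge e^{-5b}Z/p$. The other atoms have total probability at most $2/p$.

*Step 3: Approximation by a product measure.* On a good atom, fix a typical $x$ and the point $z$ from Step 1. Put

$$\mu^\circ=(1-p^{-1/5})\bar\mu+p^{-1/5}z,\qquad F(\mu)=\sum_{j\in J}\{\operatorname{ent}(\mu_j)+\beta_j\mu_j\}.$$

Then $\mu^\circ\in[t,1-t]^J$ and $[\mu^\circ-x]\le1/100$. Let $\mu^*$ maximize $F$ over the $\mu\in[t,1-t]^J$ with $\mu-\mu^\circ\perp\mathcal W$. By Lagrange multipliers, there is $v\in\mathcal W$ such that $\mu_j^*$ is $\sigma(\beta_j+v_j)$ truncated to $[t,1-t]$. On atoms that are not good, set $v=0$ and $\mu^*=\sigma(\beta)$. All these choices are $\mathcal F$-measurable.

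On a good atom, let $\nu$ be the product measure with mean $\mu^*$. By Lemma 1, it gives probability at least $e^{-b}/4$ to the prescribed scores. Under $\nu$, the variable $\langle\beta,Y\rangle-\log\nu(Y)$ has mean $F(\mu^*)$ and is a sum of independent terms with range $O(\log p)$. By Hoeffding's inequality, it is at least $F(\mu^*)-C\sqrt{pb}\log p$, except with probability $e^{-b}/8$. Summing $e^{\langle\beta,y\rangle}$ over the $y$ that satisfy this bound and have the prescribed scores gives

$$\log Z_0\ge\log Z-5b-\log p\ge F(\mu^*)-Cp^{4/5}.$$

Let $T\ge0$ be the sum of the conditional entropies of the $X_j$, $j\in J$, minus their joint conditional entropy. Then $\log Z_0=F(\bar\mu)-T$. Concavity and $|F|\le Cp$ give $F(\mu^\circ)\ge F(\bar\mu)-Cp^{4/5}$. Since $\operatorname{ent}''\le-4$, optimality gives $F(\mu^*)\ge F(\mu^\circ)+2\|\mu^*-\mu^\circ\|_2^2$. Combining these relations, $T+2\|\mu^*-\mu^\circ\|_2^2\le Cp^{4/5}$ on good atoms. Therefore

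$$ET\le Cp^{4/5},\qquad E\|\bar\mu-\mu^*\|_1\le Cp^{9/10}.\tag{10}$$

*Step 4: Few entries of $v$ are large.* Put $K_0=W+\log(2/\gamma_1)$ and $S=S(v,K_0)$. Under $\mu^*$, each node of $S$ is contrary with probability at most $\gamma_1/2$. By (10), the expected number of nodes of $S$ that are contrary for $X$ is at most $\gamma_1E|S|/2+Cp^{9/10}$. By Step 1, it is at least $\gamma_1(E|S|-p^{1/5})-1$. Hence

$$E|S|\le Cp^{9/10}.\tag{11}$$

Outside $S$ there is no truncation, and $\mu_j^*=\sigma(\beta_j+v_j)$.

*Step 5: The decomposition.* Carry out the construction for each independent set $I$. Let $\xi_j=X_j-\bar\mu_j$ on $J$ and $\xi_j=0$ on $I\setminus J$. Set $H^0_{i,j}=\theta_j+v_j(x_i)$ if $j\in J$ and none of the $n$ observations has $j\in S$. In all other columns set $H^0_{i,j}=\theta_j$.

The entries of $H^0$ are bounded by $K=W+K_0$, and its rank is at most $1+5(d+1)b/\log p$. By Lemma 2, (10) and (11), the sum in (D1) has expectation at most $Cn^2p^{9/10}$. So (D1) fails with probability at most $Cp^{-2/25}$.

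It remains to check the hypotheses of Lemma 3. For $j\in J$ and $k\notin J$ we have $E\xi_jX_k=0$. For $j,k\in J$, both $E\xi_jX_k$ and $E\xi_j\xi_k$ equal

$$c_{j,k}=E\operatorname{Cov}(X_j,X_k\mid\mathcal F).$$

Over any matching of $J$, the conditional mutual informations of the pairs sum to at most $T$. By Pinsker's inequality and (10), the numbers $c_{j,k}^2$ sum to at most $Cp^{4/5}$ over any matching. All pairs are covered by $p$ matchings, so $\sum_{j,k}c_{j,k}^2\le Cp^{9/5}$.

Let $\mathcal E$ contain the nodes of $I\setminus J$, together with those of a maximal matching of pairs with $|c_{j,k}|>\epsilon$. There are at most $Cnp^{4/5}$ of these. By (10) and (11), $c_{j,j}=E\bar\mu_j(1-\bar\mu_j)\ge c$ for all but $Cp^{9/10}$ nodes, which we also put in $\mathcal E$. Then $|\mathcal E|\le p/n$, and Lemma 3 applies. □

**Proof of Proposition 2:** We use the standard inequality

$$\|H^0+\Gamma\|_*-\|H^0\|_*\ge\|\Gamma\|_*-2\sqrt{2\operatorname{rank}H^0}\,\|\Gamma\|_F.\tag{12}$$

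It follows by splitting $\Gamma$ into the part whose row and column spaces are orthogonal to those of $H^0$, and a remainder of rank at most $2\operatorname{rank}H^0$ (Negahban and Wainwright, 2011).

We prove by induction that $\sum_j\|\Theta_j^{(t)}-\Theta_j^0\|_1^2\le pR_t^2$. This holds for $t=0$. Suppose it holds for $t$, with $R=R_t\ge\lambda_2\epsilon_1\ge\epsilon_1$. Then $(\Theta^0,H^0)$ is feasible in (3). Write the solution as $(\Theta^0+\Delta,H^0+\Gamma)$, and put $V=\Gamma+\mathbf X\Delta$.

The matrix $\Delta$ is symmetric, with absolute row sums at most $2W$. Also $\sum_j\|\Delta_j\|_1^2\le4pR^2$, so $\|\mathbf X\Delta\|_F$ and $\|\Xi\Delta\|_F$ are at most $2R\sqrt{np}$. By (D3), treating the rows and columns in $\mathcal E$ separately,

$$|\langle\Xi,\mathbf X\Delta\rangle|\le Cnp\,\epsilon R+Cn|\mathcal E|.$$

Strong convexity of $L$ on bounded predictors, together with (D1) and (D2), now gives

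$$c\|V\|_F^2+\lambda_1\sqrt p\,(\|H^0+\Gamma\|_*-\|H^0\|_*)\le C\sqrt p\,\|\Gamma\|_*+Cnp\,\epsilon R+Cp.$$

Take $\lambda_1\ge2C$. Applying (12) and $\|\Gamma\|_F\le\|V\|_F+2R\sqrt{np}$, we obtain

$$\|V\|_F^2+\sqrt p\,\|\Gamma\|_*\le Cnp\,\epsilon_1R.\tag{13}$$

To separate $\Delta$ from $\Gamma$, take the inner product of $V$ with $\Xi\Delta$. The matrix $\Delta^2$ has absolute row sums at most $4W^2$, and the absolute values of all its entries sum to at most $4pR^2$. By (D3),

$$\langle\Xi\Delta,\mathbf X\Delta\rangle=\sum_{k,l}(\Delta^2)_{k,l}\langle\Xi_k,\mathbf X_l\rangle\ge cn\|\Delta\|_F^2-Cnp\,\epsilon R^2-Cp.$$

On the other hand, $\|\Delta\|_{op}\le2W$ by symmetry, so

$$\langle\Xi\Delta,\mathbf X\Delta\rangle=\langle\Xi\Delta,V-\Gamma\rangle\le2R\sqrt{np}\,\|V\|_F+C\sqrt p\,\|\Gamma\|_*.$$

With (13) and $R\le W$, these bounds yield

$$\|\Delta\|_F^2\le CpR^2\sqrt{\epsilon_1/R}\le pR^2/(32d)$$

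for large $\lambda_2$. Keeping the $d$ largest entries of a column at most doubles its Euclidean error, and leaves an error with at most $2d$ nonzero entries. Hence

$$\sum_j\|\Theta_j^{(t+1)}-\Theta_j^0\|_1^2\le8d\|\Delta\|_F^2\le pR^2/4.$$

This completes the induction. The final radius is less than $\lambda_2\epsilon_1$. □

**Proof of Proposition 3:** (i) Choose $z\in[\gamma,1-\gamma]^p$ with $Az=Ax$. Then $\langle x,v\rangle=\langle z,v\rangle$ on $\mathcal V$, so the criterion in (8) is at least $\gamma\|v\|_1-Wp$. At $v=0$ it is at most $(W+1)p$. The minimizer therefore exists, is unique, and by (C) satisfies $\|v(x)\|_\infty\le\kappa(2W+1)/\gamma$.

Let $w=v(x)-v(x')$. Subtracting the two first-order conditions in the direction $w$ gives

$$c\|w\|_2^2\le(1+W)\|x-x'\|_1\|w\|_\infty.$$

Since $\|w\|_2^2\ge p\|w\|_\infty^2/\kappa^2$, the second bound follows.

(ii) Fix an interior value $x$ of $X$. We bound the expectation over $B=B_j$. By (C), we can write the elements of $\mathcal V$ as $(\langle a_l,u\rangle)_{l\le p}$, where $\|a_l\|_2\le\kappa$ and $p^{-1}\sum_la_la_l^{\mathsf T}$ is the identity. In particular, $\dim\mathcal V\le\kappa^2$.

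The first-order condition for (8) is $\sum_la_l\xi_l(x)=0$. Thus $g=\sum_{l\in B}a_l\xi_l(x)$, with repeated draws counted, satisfies $E\|g\|_2^2\le Cm$. Except with probability $Cp^{-1/5}$, the following hold:

- The $m+1$ nodes are distinct and pairwise nonadjacent, by a union bound.
- The matrix $\sum_{l\in B}a_la_l^{\mathsf T}$ has smallest eigenvalue at least $m/2$, and $\|g\|_2\le m^{3/4}$, by Chebyshev's inequality.
- Every $\omega\in\Omega$ with $\psi_\omega\notin\mathcal V$ has $\sum_{l\in B}\psi_{\omega,l}^2\ge m/(2\kappa)$, by (C), Hoeffding's inequality and a union bound over $\Omega$.

On this event, consider the convex function

$$u\mapsto\sum_{l\in B}\big\{\log(1+e^{\beta_l(x)+v_l(x)+\langle a_l,u\rangle})-x_l\langle a_l,u\rangle\big\}.$$

Its gradient at zero is $-g$, and its Hessian on the unit ball has smallest eigenvalue at least $cm$. It therefore has a minimizer with $\|u\|_2\le C\|g\|_2/m$. Put $\mu_l=\sigma(\beta_l(x)+v_l(x)+\langle a_l,u\rangle)$ for $l\in B$. Then $\mu\in[t,1-t]^B$ for a constant $t>0$, and $\mu-x_B$ is orthogonal to the restriction of $\mathcal V$ to $B$.

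A linear function with coefficients in $\mathcal V$ is constant once the scores are fixed. The law of $X_B$ given $\mathcal F_j$ is thus the product measure with mean $\mu$, conditioned on $A_BY=A_Bx_B$.

Every $\omega$ that is major for $(B,t)$ has $\psi_\omega\in\mathcal V$, by the third property above. By the second, $\|\psi_\omega\|_\infty\le C\sqrt{b/m}$. Lemma 1 applies with $\delta=C\sqrt{b/m}$. The required expectation is at most

$$C\big(\sqrt{b/m}+E\|g\|_2/m+p^{-1/5}\big)\le p^{-1/6}.$$

(iii) Condition (D1) holds by construction, with $K=W+\kappa(2W+1)/\gamma$. Let $G$ be any function with $|G|\le1$. By (ii),

$$|E\,\xi_j(X)G(X)|\le p^{-1/6}+E|G-E(G\mid\mathcal F_j)|.$$

The last term is at most $Cm/p$ for $G=X_k$ with $k\ne j$. By (i), the same is true for $G=\xi_k$ when $k$ is neither $j$ nor a neighbor of $j$. Consequently $|E\xi_jX_k|\le\epsilon$ for $k\ne j$, and $\sum_{j,k}(E\xi_j\xi_k)^2\le Cp^{5/3}$. Finally, (i) and (ii) give $E\xi_jX_j\ge cEX_j\ge c'>0$. Apply Lemma 3. □

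**Proof of Proposition 4:** Assume both samples have the decomposition of Proposition 3(iii), and let $\mathbf X$ be the second sample. By Proposition 2, $\|\mathbf X(\widehat\Theta-\Theta^0)\|_F\le C\epsilon\sqrt{np}$. Put $\Gamma=\widehat H-H^0$. Comparing $\widehat H$ with $H^0$ in (4) gives

$$c\|\Gamma\|_F^2+\lambda_1\sqrt p\,(\|\widehat H\|_*-\|H^0\|_*)\le\langle\Xi,\Gamma\rangle+C\epsilon\sqrt{np}\,\|\Gamma\|_F+K^2np\,\epsilon^2.$$

By (D2) and (12), $\|\Gamma\|_F\le C\epsilon\sqrt{np}$.

For (9) we use a stability argument (compare Bousquet and Elisseeff, 2002). Fix $k$, and draw an independent copy of $B_k$ for each row. Let $\mathcal G$ be generated by the first sample and the $n$ copies of $\mathcal F_k$. Let $H'$ solve (4) after the entries of $\mathbf X$ in these sets have been replaced by zero. Then $H'$ is $\mathcal G$-measurable.

All absolute row and column sums of $\widehat\Theta$ are at most $W$, so the two criteria differ uniformly by at most $Cnm$. The quadratic term in (4) then gives $\epsilon^2\|\widehat H-H'\|_F^2\le Cnm$. In particular,

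$$\|\widehat H-H'\|_F\le\epsilon^2\sqrt{np}.\tag{14}$$

Let $H''$ be a best approximation to $H'$ of rank at most $1+\kappa^2$. Then

$$\|H'-H''\|_F\le\|H'-H^0\|_F\le C\epsilon\sqrt{np}.$$

Let $\Pi$ be the projection onto the span of $\mathbf 1$ and the columns of $H''$.

Write $\Xi_k=\zeta+\zeta'$, where $\zeta_i=x_{i,k}-E(x_{i,k}\mid\mathcal G)$. By Proposition 3(ii), the $|\zeta_i'|$ are independent variables in $[0,1]$ with total mean at most one. Given $\mathcal G$, the $\zeta_i$ are independent, centered and bounded. Chernoff's bound, and Hoeffding's inequality applied to each coordinate, show that except with probability $Cp^{-3}$,

$$\|\zeta'\|_1\le Cn\epsilon^2,\qquad\|\Pi\zeta\|_2\le C\epsilon\sqrt n,\qquad\|(H'-H'')^{\mathsf T}\zeta\|_2\le C\epsilon\sqrt n\,\|H'-H''\|_F.$$

Every $e\in\mathcal H-\mathcal H$ has bounded entries and can be written as

$$e=e_0+(H'-H'')w+(\widehat H-H')w,\qquad\Pi e_0=e_0,\quad\|w\|_2\le2\kappa/\sqrt p.$$

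Here $\|e_0\|_2\le\|e\|_2+C\epsilon\sqrt n$, so

$$|\langle\zeta,e_0\rangle|\le C\epsilon\sqrt n\,\|e\|_2+Cn\epsilon^2.$$

By (14) and the bounds above, the inner products of $\zeta$ with the other two terms are at most $Cn\epsilon^2$ in absolute value, and so is $\langle\zeta',e\rangle$. A union bound over $k$ proves (9). □
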